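\documentclass[11pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Kernel Robust Hypothesis Testing up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust hypothesis testing is studied in the Neyman--Pearson setting, where the null uncertainty set is a ball of radius $\theta$ in maximum mean discrepancy (MMD). Sun and Zou showed that thresholding the empirical MMD achieves the optimal type-II error exponent. In this paper, the optimal error probability itself is achieved up to a constant factor. A studentized kernel test is proposed, which has the same quadratic complexity, does not use the alternative uncertainty set, and meets the false alarm constraint at every sample size $n$. Its worst-case probability of miss detection is within a factor independent of $n$ of the minimax value, for every bounded kernel. The same holds against each regular alternative separately, relative to the best test designed for that alternative, whereas the earlier test loses a factor $e^{\Omega(\sqrt n)}$. For Laplacian and Mat\'ern kernels, the minimax error is shown to be of order $n^{-1/2}\exp(-nD_*+\sqrt{nV_*}\,\Phi^{-1}(1-\alpha))$, with $D_*$ and $V_*$ the divergence and dispersion between the two sets. Finally, the loss caused by not knowing the alternative is shown to be $\exp(\Theta(\min\{1/\theta,\sqrt n\}))$, so the constant factor cannot be removed.
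\end{abstract}

\section{Introduction}
In robust hypothesis testing, each hypothesis is a set of distributions, and a test is judged by its worst-case error probabilities. For contamination and total variation sets, a least favorable pair reduces the problem to a simple one at every sample size \cite{huber}. For many other sets no such pair exists, and tests are designed through error exponents \cite{gul}.

Sun and Zou \cite{sunzou} introduced uncertainty sets $\cP_0,\cP_1$ that are MMD balls around the empirical distributions of training samples. Their main result in the Neyman--Pearson setting \cite[Theorem 4]{sunzou} concerns a test $\phi_N$ that compares the MMD between the data and $\cP_0$ with a fixed threshold. It has worst-case false alarm probability at most $\alpha$, and
\begin{equation}\label{eq:sz}
\inf_{Q\in\cP_1}\lim_{n\to\infty}-\frac1n\log E_Q[1-\phi_N(x^n)]=D_*:=\inf_{P\in\cP_0,\,Q\in\cP_1}D(P\|Q),
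\end{equation}
which is the best possible exponent. This extends the results of \cite{zhu} for a simple null. However, \eqref{eq:sz} leaves a factor $e^{o(n)}$ undetermined, and the limit in it is taken separately for each $Q$.

For two simple hypotheses, the optimal error is known up to a constant factor \cite{strassen,ppv,lungu}. Less is known for composite hypotheses. Exponents for convex sets are studied in \cite{mosonyi}. Vera-Sig\"uenza and Esposito \cite{vera} recently gave finite-sample R\'enyi bounds, using tests built from both sets. On finite alphabets with full support, they recover the exponent at a fixed level, and find the polynomial prefactor when the level decays exponentially. For a simple null, higher-order terms are known against finitely many alternatives \cite{huang} and against structured families \cite{tomamichel}. Higher-order optimality of likelihood ratio tests in finite-dimensional exponential families is studied in \cite{kallenberg}.

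For tests that do not use the alternative, the known second-order results for a simple null involve a loss. Harsha, Ravi and Koch \cite{harsha} proved that the Hoeffding test and the other divergence tests have a strictly worse $\sqrt n$ term than the Neyman--Pearson test; see also \cite{watanabe}. In this paper, we show that this loss can be avoided when the null is an MMD ball of positive radius. The boundary of the ball is smooth, so near each boundary point only one direction separates the null from the alternatives, and this direction can be estimated from the data.

\subsection{Main Contributions}
We first propose a studentized robust kernel test $\phi_S$. We show that it has level $\alpha$ for every $n\ge2$, and that against every regular alternative its type-II error is within a constant factor of that of the best test for that alternative (Theorem~\ref{thm:main}). The factor depends only on $\alpha$, $\theta$ and a Lagrange multiplier, and not otherwise on the kernel or the dimension. The test of \cite{sunzou} loses a factor $e^{\Omega(\sqrt n)}$ against each of these alternatives (Proposition~\ref{prop:fixed}). We also determine the order of the smallest loss that any single test can have (Theorem~\ref{thm:price}).

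We then study the worst case over $\cP_1$, with no regularity assumption on its individual members. We show that $\phi_S$ is minimax up to a constant factor, which strengthens \eqref{eq:sz}, and we derive the higher-order terms of the minimax error (Theorem~\ref{thm:minimax} and Corollary~\ref{cor:kernels}). To our knowledge, even the $\sqrt n$ term was not known for this problem.

Several ingredients are standard. The empirical MMD is asymptotically normal away from zero \cite{gretton}, and its estimated variance has been used to optimize power \cite{sutherland}. Kernel tests with a ball as the null also appear in \cite{liu}. We use information projections \cite{csiszar}, the change of measure of \cite{strassen,ppv}, and concentration of the sample standard deviation in the spirit of \cite{maurer}. Remainders are controlled by conditioning on part of the sample, a familiar device in normal approximation of nonlinear statistics (cf.\ \cite{chenshao}).

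\subsection{Paper Organization}
Section~\ref{sec:model} formulates the problem. Section~\ref{sec:test} presents the test and its performance against individual alternatives. Section~\ref{sec:worst} treats the worst case over the alternative set, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:model}
Let $\cX$ be a measurable space, for example $\R^d$ or a compact subset of it.

\subsection{Maximum Mean Discrepancy (MMD)}
Let $k$ be a measurable kernel with $0\le k\le K$ and a separable reproducing kernel Hilbert space $\cH$, whose norm is written $\|\cdot\|$. The mean embedding of $P$ is $\mu_P=E_P[k(x,\cdot)]$, and the MMD between $P$ and $Q$ is $\|\mu_P-\mu_Q\|$. Rescaling the kernel and the radius together does not change an MMD ball, so we take $K=1/2$ throughout.

Let $\hat Q^0_m,\hat Q^1_m$ be the empirical distributions of the two training sequences, each of length $m$. As in \cite{sunzou}, they are regarded as fixed. Put
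\[
\psi(x)=k(x,\cdot)-\mu_{\hat Q^0_m},\qquad \nu_P=E_P[\psi]=\mu_P-\mu_{\hat Q_m^0}.
\]
Then
\begin{equation}\label{eq:psi}
\|\psi(x)\|\le1,\qquad\|\psi(x)-\psi(x')\|\le1\qquad\text{for all }x,x'.
\end{equation}
In particular, $\|\nu_P-\nu_Q\|$ is at most the total variation distance between $P$ and $Q$. For $f\in\cH$, let $\sd_P(f)$ be the standard deviation of $\ip f{\psi(x)}$ under $P$, which equals that of $f(x)$. This is a seminorm in $f$, and $\sd_P(f)\le\|f\|/2$.

\subsection{Problem Setup}
The null uncertainty set is $\cP_0=\{P:\|\nu_P\|\le\theta\}$, where $0<\theta<1$. A test $\phi$ maps i.i.d.\ samples $x^n$ to the probability of rejecting the null. Fix $\alpha\in(0,1)$. The test has \emph{level} $\alpha$ if $\sup_{P\in\cP_0}E_P[\phi(x^n)]\le\alpha$. Define
\[
\beta_n(\phi,Q)=E_Q[1-\phi(x^n)],\qquad
\beta_n^*(Q)=\inf_\phi\beta_n(\phi,Q),\qquad
\beta_n^*(\cP_1)=\inf_\phi\sup_{Q\in\cP_1}\beta_n(\phi,Q),
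\]
where the infima are over tests of level $\alpha$. Let $D(Q)=\inf_{P\in\cP_0}D(P\|Q)$ and $D_*=\inf_{Q\in\cP_1}D(Q)$. We allow any alternative set that satisfies
\begin{equation}\label{eq:slater}
\cP_1\text{ is convex},\quad D_*>0,\quad D(P\|Q)<\infty\text{ for some }Q\in\cP_1\text{ and some }P\text{ with }\|\nu_P\|<\theta.
\end{equation}
The set of \cite{sunzou}, namely $\cP_1=\{Q:\|\mu_Q-\mu_{\hat Q^1_m}\|\le\theta\}$ with $2\theta<\|\nu_{\hat Q_m^1}\|$, satisfies \eqref{eq:slater}. Indeed, $D_*>0$ by Pinsker's inequality, and we can take $P=\hat Q^0_m$ and $Q=(1-\theta)\hat Q^1_m+\theta\hat Q^0_m$.

We write $\Phi$ for the standard normal distribution function, $z=\Phi^{-1}(1-\alpha)$, and $p_\alpha=\Phi'(|z|+1)$. Thus $\Phi'\ge p_\alpha$ on $[z-1,z+1]$. The symbol $C_\alpha$ denotes constants that depend only on $\alpha$ and may change from line to line.

\subsection{Projection onto the Null Set}
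For $f\in\cH$, define the dual function $G_Q$ and the tilted distribution $Q_f$ by
\[
G_Q(f)=-\log E_Q\big[e^{-\ip f\psi}\big]-\theta\|f\|,\qquad \frac{dQ_f}{dQ}\propto e^{-\ip f\psi}.
\]

\begin{definition}
A distribution $Q\notin\cP_0$ is \emph{regular} if there are $\lambda>0$ and a unit vector $u\in\cH$ such that $P_Q:=Q_{\lambda u}$ satisfies $\nu_{P_Q}=\theta u$. We call $\lambda$ its \emph{multiplier} and $V(Q)=\lambda^2\sd_{P_Q}(u)^2$ its \emph{dispersion}.
\end{definition}

\begin{lemma}\label{lem:dual}
1) $G_Q(f)\le D(Q)$ for all $Q$ and $f$. If $f\neq0$ is a local maximizer of $G_Q$ with $G_Q(f)>0$, then $Q$ is regular with $\lambda u=f$.

2) If $Q$ is regular, then $P_Q$ is the unique minimizer of $D(\cdot\|Q)$ over $\cP_0$, $D(Q)=G_Q(\lambda u)$, and
\begin{equation}\label{eq:llr}
\log\frac{dP_Q}{dQ}=D(Q)-\lambda\big(\ip u\psi-\theta\big),\qquad 0<2e^{-\lambda}D(Q)\le V(Q)\le\frac{\lambda^2}4 .
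\end{equation}

3) Under \eqref{eq:slater}, there is $f_*\ne0$ such that $G_Q(f_*)\ge D_*$ for all $Q\in\cP_1$.

4) If $Q\notin\cP_0$ and $D(P\|Q)<\infty$ for some $P$ with $\|\nu_P\|<\theta$, then $Q$ is regular.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

By part 2), $u$ and $\lambda$ are determined by $Q$. By part 4), for a continuous kernel on $\cX\subseteq\R^d$, every $Q\notin\cP_0$ with full support is regular: take for $P$ the average of $Q$ conditioned on small balls around the null training samples.

\section{Robust Testing against Individual Alternatives}\label{sec:test}
For regular $Q$, define
\[
b_n(Q)=\frac{\exp\big(-nD(Q)+z\sqrt{nV(Q)}\big)}{1+\sqrt{nV(Q)}} .
\]
Let $S=\sum_{i=1}^n(\ip u{\psi(x_i)}-\theta)$ and $\tau=\sqrt n\,\sd_{P_Q}(u)$, so that $\sqrt{nV(Q)}=\lambda\tau$. By \eqref{eq:llr}, every test satisfies
\begin{equation}\label{eq:com}
\beta_n(\phi,Q)=e^{-nD(Q)}E_{P_Q}\big[(1-\phi)e^{\lambda S}\big].
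\end{equation}

\subsection{Universal Lower Bound on the Type-II Error}
The following is a version of Strassen's converse \cite{strassen} whose constant does not deteriorate when the dispersion is small.

\begin{proposition}\label{prop:converse}
If $Q$ is regular and $E_{P_Q}[\phi(x^n)]\le\alpha$, then $\beta_n(\phi,Q)\ge e^{-C_\alpha(1+\lambda)}b_n(Q)$. In particular, this bound holds for $\beta^*_n(Q)$.
\end{proposition}
\begin{proof}
All probabilities are under $P_Q$. Suppose first that $\tau\ge5/p_\alpha$, and let $t=z\tau-1/(2p_\alpha)$. The Berry--Esseen bound \eqref{eq:be} in Appendix~\ref{app:lemmas} gives $\Pr(S\le t)\le1-\alpha$. Since $(1-\phi-\mathbb I_{\{S\le t\}})(e^{\lambda S}-e^{\lambda t})\ge0$, it follows that
\[
E[(1-\phi)e^{\lambda S}]\ge E[e^{\lambda S};S\le t].
\]
Let $h=\min\{1/\lambda,\tau/2\}$ and $I=(t-2/p_\alpha-h,\,t]$. Then $I/\tau\subseteq[z-1,z]$, so \eqref{eq:be} gives
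\[
\Pr(S\in I)\ge \frac{p_\alpha h}{\tau}\ge\frac{p_\alpha}{2(1+\lambda\tau)}.
\]
On $\{S\in I\}$ we have $\lambda S\ge z\lambda\tau-5\lambda/(2p_\alpha)-1$, and the claim follows from \eqref{eq:com}.

Now suppose that $\tau<5/p_\alpha$, and let $r=\sqrt{2/(1-\alpha)}$. Chebyshev's inequality gives $\Pr(S<-r\tau)\le(1-\alpha)/2$. Hence
\[
E[(1-\phi)e^{\lambda S}]\ge\tfrac{1-\alpha}2e^{-\lambda r\tau}\ge\tfrac{1-\alpha}2e^{-5\lambda(r+|z|)/p_\alpha}e^{z\lambda\tau},
\]
and the claim again follows from \eqref{eq:com}.
\end{proof}

\subsection{Studentized Robust Kernel Test}
Let $\hat P_n$ be the empirical distribution of $x^n$, and put $T_n=\|\nu_{\hat P_n}\|$ and $\hat s_n=\sd_{\hat P_n}(\nu_{\hat P_n})$. Thus $T_n$ is the MMD between the test samples and the null training samples $\hat x_{0,j}$, and $\hat s_n$ is the empirical standard deviation of the $n$ numbers
\[
\frac1n\sum_{j=1}^nk(x_i,x_j)-\frac1m\sum_{j=1}^mk(x_i,\hat x_{0,j}),\qquad i=1,\dots,n.
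\]
We propose the test
\begin{equation}\label{eq:test}
\phi_S(x^n)=\begin{cases}1,&\text{if } T_n^2>\theta^2+\dfrac{2z\hat s_n}{\sqrt n}+\dfrac{c_\alpha}n,\\[1ex]0,&\text{otherwise,}\end{cases}
\end{equation}
where $c_\alpha=2\tau_\alpha(|z|+2/\alpha)$ and $\tau_\alpha=(6+12|z|)/p_\alpha$. It does not depend on $\cP_1$, and its complexity is $\mathcal O(m^2+n^2)$.

\begin{theorem}\label{thm:main}
For every $n\ge2$, the following hold.

1) The test $\phi_S$ has level $\alpha$.

2) For every regular $Q$, with multiplier $\lambda$,
\begin{equation}\label{eq:upper}
\beta_n(\phi_S,Q)\le e^{C_\alpha(1+\lambda^2+\lambda/\theta)}\,b_n(Q),
\quad\text{and hence}\quad
\frac{\beta_n(\phi_S,Q)}{\beta_n^*(Q)}\le e^{C_\alpha(1+\lambda^2+\lambda/\theta)}.
\end{equation}

3) For every distribution $Q$ and every $f\in\cH$, $\ \beta_n(\phi_S,Q)\le\exp\big(-nG_Q(f)+C_\alpha\|f\|\sqrt n\big)$.
\end{theorem}
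\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Together with Proposition~\ref{prop:converse}, this shows that for each fixed regular $Q$,
\begin{equation}\label{eq:third}
-\log\beta_n(\phi_S,Q)=nD(Q)-z\sqrt{nV(Q)}+\tfrac12\log n+\mathcal O(1).
\end{equation}
Even the likelihood ratio test between $P_Q$ and $Q$, which controls the false alarm only at $P_Q$, improves on $\phi_S$ by at most a constant factor.

\subsection{Comparison with Fixed Thresholds}
By \cite[Proposition 3]{sunzou}, the test $\phi_N$ rejects when $T_n>\theta+\gamma/\sqrt n$, where $\gamma=1+\sqrt{\log(1/\alpha)}$ in our normalization.

\begin{proposition}\label{prop:fixed}
Let $\phi$ reject exactly when $T_n>\theta+\gamma_n$, where $\sqrt n\gamma_n\to\gamma\in\R$. For every regular $Q$,
\[
-\log\beta_n(\phi,Q)=nD(Q)-\lambda\gamma\sqrt n+o(\sqrt n).
\]
In particular, $\beta_n(\phi_N,Q)\ge e^{\lambda\sqrt n-o(\sqrt n)}\beta_n(\phi_S,Q)$.
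\end{proposition}
\begin{proof}
Let $Z=\sqrt n(\nu_{\hat P_n}-\theta u)$. From $\ip u{\nu_{\hat P_n}}\le T_n\le(T_n^2+\theta^2)/(2\theta)$ we obtain
\[
S\le n(T_n-\theta)\le S+\|Z\|^2/(2\theta).
\]
Acceptance therefore implies $S\le n\gamma_n$, and \eqref{eq:com} gives the upper bound on $\beta_n$. For $\epsilon>0$ and large $n$, acceptance is implied by the event
\[
\{(\gamma-2\epsilon)\sqrt n\le S\le(\gamma-\epsilon)\sqrt n,\ \|Z\|^2\le\theta\epsilon\sqrt n\}.
\]
Its probability under $P_Q$ has a positive limit, by the central limit theorem and $E\|Z\|^2\le1$. This gives the lower bound. The last claim follows from \eqref{eq:third}, because $z\le\sqrt{2\log(1/\alpha)}$ and $\sqrt{V(Q)}\le\lambda/2$.
\end{proof}

Tuning $\gamma$ does not remove this loss in general. By Proposition~\ref{prop:converse}, level $\alpha$ forces $\gamma\ge z\sqrt{V(Q)}/\lambda$ for every regular $Q$. A fixed threshold can thus have the optimal $\sqrt n$ term only against the alternatives that maximize this quantity.

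\subsection{The Cost of Not Knowing the Alternative}
The factor in \eqref{eq:upper} grows as the radius shrinks. We show next that this growth is unavoidable and has the right order. Let $\mathcal R_\lambda$ be the set of regular alternatives with multiplier $\lambda$.

\begin{theorem}\label{thm:price}
Suppose that the covariance operator of $\psi$ under $\hat Q^0_m$ has rank at least two. Fix $\alpha$ and $\lambda>0$, and let $M=\min\{1/\theta,\sqrt n\}$. There are positive constants $a,A,M_0$, independent of $n$ and $\theta$, such that for $M\ge M_0$,
\[
e^{aM}\le\inf_{\phi\text{ of level }\alpha}\ \sup_{Q\in\mathcal R_\lambda}\frac{\beta_n(\phi,Q)}{\beta_n^*(Q)}\le e^{AM}.
\]
The upper bound is achieved by $\phi_S$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

The rank condition holds if the kernel is characteristic and the null training sequence contains three distinct points. The theorem connects the bounded loss at a fixed radius with the loss of order $\sqrt n$ in the exponent that appears for a simple null \cite{harsha}.

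\section{Robust Testing against the Alternative Uncertainty Set}\label{sec:worst}
The set $\cP_1$ may contain distributions that are not regular or have arbitrarily large multipliers. We show that these do not affect the worst case. With $f_*$ from Lemma~\ref{lem:dual}, define
\[
\rho_n=\inf_{g\in\cH,\ a\in\R}\Big\{\|g\|^2+\sqrt n\,\sup_{x\in\cX}|f_*(x)^2-g(x)-a|\Big\}.
\]

\begin{theorem}\label{thm:minimax}
Let $\cP_1$ satisfy \eqref{eq:slater}; in particular, it may be the MMD ball of \cite{sunzou}.

1) There is a constant $C$, independent of $n$, such that for all $n\ge2$,
\[
\beta_n^*(\cP_1)\le\sup_{Q\in\cP_1}\beta_n(\phi_S,Q)\le C\beta_n^*(\cP_1).
\]
Moreover, $-\log\beta_n^*(\cP_1)=nD_*+\mathcal O(\sqrt n)$.

2) If $\rho_n=o(\sqrt n)$, then there is $V_*>0$ such that
\begin{equation}\label{eq:expansion}
-\log\beta_n^*(\cP_1)=nD_*-z\sqrt{nV_*}+\tfrac12\log n+\mathcal O(1+\rho_n).
\end{equation}
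If $Q_*\in\cP_1$ attains $D_*$, then $Q_*$ is regular and $V_*=V(Q_*)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

Part 1) places no further condition on the kernel. The quantity $\rho_n$ enters only the closed-form expansion, and it can be bounded for the usual kernels.

\begin{corollary}\label{cor:kernels}
Under \eqref{eq:slater}, the expansion \eqref{eq:expansion} holds with remainder

1) $\mathcal O(1)$, for Laplacian and Mat\'ern kernels on $\cX\subseteq\R^d$, and for characteristic kernels on a finite alphabet;

2) $\mathcal O((\log n)^{d/2})$, for Gaussian kernels on $\cX\subseteq\R^d$;

3) $o(\sqrt n)$, for every continuous characteristic kernel on a compact $\cX\subset\R^d$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:kernels}.
\end{proof}

Suppose that $\cP_1$ is an MMD ball in the setting of part 3). Then $D_*$ is attained, by weak compactness and lower semicontinuity of the divergence. Applying Proposition~\ref{prop:fixed} to $Q_*$ shows that the worst-case error of $\phi_N$ exceeds the minimax value by a factor $e^{\Omega(\sqrt n)}$.

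\section{Conclusion}\label{sec:conclusion}
We showed that studentizing the empirical MMD turns an exponent-optimal robust test into one that is optimal up to a constant factor, both in the worst case and against each regular alternative. We also determined the order of the unavoidable loss, and the higher-order terms of the minimax error.

The constant $c_\alpha$ is large and has not been optimized, so the advantage over $\phi_N$ is guaranteed only for large $n$. A sharper calibration would be useful in practice. It also remains open whether the remainder in \eqref{eq:expansion} is bounded for two Gaussian-kernel balls, and which other null sets admit a result like Theorem~\ref{thm:main}.

\appendices
\section{Useful Lemmas}\label{app:lemmas}
We use three published inequalities.
\begin{itemize}
\item \emph{Berry--Esseen} \cite{shevtsova}. For i.i.d.\ centered $Y_i$ with variance $s^2>0$, the distribution function of $\sum_{i\le n}Y_i/(s\sqrt n)$ is uniformly within $E|Y_1|^3/(2s^3\sqrt n)$ of $\Phi$. If $|Y_i|\le1$ and $\tau=s\sqrt n$, this gives
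\begin{equation}\label{eq:be}
\sup_t\Big|\Pr\Big(\sum_{i\le n}Y_i\le t\Big)-\Phi(t/\tau)\Big|\le\frac1{2\tau}.
\end{equation}
\item \emph{Bivariate Berry--Esseen} \cite{bentkus}. For i.i.d.\ centered $\xi_i\in\R^2$ with identity covariance, the probability that $n^{-1/2}\sum_{i\le n}\xi_i$ lies in a convex set differs from its standard Gaussian value by at most $CE\|\xi_1\|^3/\sqrt n$, with $C$ absolute.
\item \emph{Hoeffding} \cite[Theorem 1]{hoeffding}. The average of $n$ i.i.d.\ variables in $[0,1]$ with mean $p$ is at least $q>p$, or at most $q<p$, with probability at most $e^{-nd(q\|p)}$, where $d$ is the binary divergence.
\end{itemize}

Let $x^n$ be i.i.d.\ from $P$, let $n\ge2$, and let $\|v\|\le1$. Put
\[
Y_i=\ip v{\psi(x_i)-\nu_P},\quad S=\sum_{i=1}^nY_i,\quad s=\sd_P(v),\quad\tau=s\sqrt n,\quad Z=\sqrt n(\nu_{\hat P_n}-\nu_P).
\]
Note that $|Y_i|\le1$. Split the indices into two blocks $J_1,J_2$ of sizes $n_1,n_2\ge n/3$, and put
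\[
S_j=\sum_{i\in J_j}Y_i,\qquad Z_j=\frac1{\sqrt{n_j}}\sum_{i\in J_j}(\psi(x_i)-\nu_P),\qquad B_j=\Big|\Big(\sum_{i\in J_j}Y_i^2\Big)^{1/2}-s\sqrt{n_j}\Big|.
\]
The blocks are used only in the analysis.

\begin{lemma}\label{lem:blocks}
a) If $\tau>0$, then $\Pr(S_j\in I)\le(|I|+2)/\tau$ for every interval $I$ of length $|I|$.

b) $\|Z\|^2\le\|Z_1\|^2+\|Z_2\|^2$ and $E\|Z_j\|^2\le1/2$.

c) $E[B_j]\le1$, and $E[e^{tB_j}]\le3e^{t^2/2}$ for all $t\ge0$.

d) $|\sqrt n\,\sd_{\hat P_n}(v)-\tau|\le\sqrt3\max_jB_j+\|Z\|$, and $\sqrt n\,|\hat s_n-\sd_{\hat P_n}(\nu_P)|\le\|Z\|/2$.
\end{lemma}
\begin{proof}
a) By \eqref{eq:be}, the probability is at most $(|I|/\sqrt{2\pi}+1)/(s\sqrt{n_j})$, and $s\sqrt{n_j}\ge\tau/\sqrt3$.

b) Apply the Cauchy--Schwarz inequality to $Z=\sum_j\sqrt{n_j/n}\,Z_j$. Also, $E\|Z_j\|^2=\frac12E\|\psi(x_1)-\psi(x_2)\|^2\le\frac12$.

c) If $s=0$, then $B_j=0$. Otherwise $B_j\le|\sum_{J_j}(Y_i^2-s^2)|/(s\sqrt{n_j})$, so $E[B_j^2]\le E[Y_1^4]/s^2\le1$. The divergence dominates the squared Hellinger distance, so $d(q\|p)\ge(\sqrt q-\sqrt p)^2$. Hoeffding's inequality for the variables $Y_i^2$ then gives $\Pr(B_j\ge y)\le2e^{-y^2}$. Hence
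\[
E[e^{B_j^2/2}]\le1+\int_0^\infty2ye^{-y^2/2}dy=3,
\]
and we conclude with $tB_j\le(t^2+B_j^2)/2$.

d) Let $\tilde s=(n^{-1}\sum_iY_i^2)^{1/2}$. Then $|\sd_{\hat P_n}(v)-\tilde s|\le|S|/n\le\|Z\|/\sqrt n$. Since $\tilde s$ lies between the corresponding quantities for the two blocks, $\sqrt n|\tilde s-s|\le\sqrt3\max_jB_j$. The second bound holds because $\sd_{\hat P_n}$ is a seminorm bounded by $\|\cdot\|/2$.
\end{proof}

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}
Substituting the density of $Q_f$ gives, for all $P,Q,f$,
\begin{equation}\label{eq:pyth}
D(P\|Q)=G_Q(f)+D(P\|Q_f)+\big(\theta\|f\|-\ip f{\nu_P}\big).
\end{equation}

1) For $P\in\cP_0$ the last two terms are nonnegative, so $G_Q(f)\le D(Q)$. At $f\ne0$, the gradient of $G_Q$ is $\nu_{Q_f}-\theta f/\|f\|$, and it vanishes at a local maximizer. Also $Q\notin\cP_0$, since $D(Q)\ge G_Q(f)>0$.

2) Take $f=\lambda u$ in \eqref{eq:pyth}. For $P\in\cP_0$, the last two terms both vanish if and only if $P=P_Q$. This proves the first two claims and the identity in \eqref{eq:llr}. Moreover, $D(Q)>0$ because $P_Q\ne Q$. The variable $Y=\ip u\psi-\theta$ is centered under $P_Q$ and satisfies $|Y|\le1$. Therefore $e^{D(Q)}=E_{P_Q}[e^{\lambda Y}]\le1+e^\lambda V(Q)/2$, which gives the lower bound on $V(Q)$. The upper bound follows from $\sd_{P_Q}(u)\le1/2$.

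3) By joint convexity of the divergence, the set
\[
\mathcal A=\{(\nu_P,t)\in\cH\times\R:\ P\text{ is a distribution and }t\ge D(P\|Q)\text{ for some }Q\in\cP_1\}
\]
is convex. It is disjoint from the open convex set $\{(\nu,t):\|\nu\|<\theta,\ t<D_*\}$. By the Hahn--Banach theorem there is $(f,a)\ne0$, necessarily with $a\ge0$, such that $\ip f\nu+at\ge\theta\|f\|+aD_*$ on $\mathcal A$. The last condition in \eqref{eq:slater} excludes $a=0$, so we may take $a=1$. Evaluating at $(\nu_{Q_f},D(Q_f\|Q))$ and using \eqref{eq:pyth} gives $G_Q(f)\ge D_*$. Finally, $f\neq0$ because $G_Q(0)=0<D_*$.

4) Pinsker's inequality gives $D(Q)>0$. By part 3) with $\cP_1=\{Q\}$ and part 1), $f_*$ is a maximizer of $G_Q$ with positive value. Hence $Q$ is regular. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The proof uses no property of $\psi$ other than \eqref{eq:psi}.

\textbf{Step 1: the level.} Let $P\in\cP_0$, and use the notation of Appendix~\ref{app:lemmas} with $v=\nu_P$. Then
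\[
n(T_n^2-\theta^2)=n(\|\nu_P\|^2-\theta^2)+2S+\|Z\|^2\le2S+\|Z\|^2 .
\]
By Lemma~\ref{lem:blocks}d), $|\sqrt n\hat s_n-\tau|\le\sqrt3\max_jB_j+\frac32\|Z\|$. Define
\[
t=z\tau+\frac{c_\alpha}2,\qquad\Delta_j=\frac{\|Z_j\|^2}2+|z|\Big(\sqrt3B_j+\frac32\|Z_j\|\Big).
\]
By Lemma~\ref{lem:blocks}b), rejection implies $S>t-\Delta_1-\Delta_2$. Each $\Delta_j$ depends only on block $j$, and $E[\Delta_j]\le\frac14+3|z|$ by Lemma~\ref{lem:blocks}b) and c).

Suppose that $\tau\ge\tau_\alpha$. On rejection, either $S>t$, or $t-2\Delta_j<S\le t$ for some $j$. Given block $j$, the latter event places $S_{3-j}$ in an interval of length $2\Delta_j$. By \eqref{eq:be}, Lemma~\ref{lem:blocks}a) and $c_\alpha/2\ge\tau_\alpha$,
\begin{align*}
E_P[\phi_S]&\le1-\Phi\Big(z+\frac{\tau_\alpha}\tau\Big)+\frac1{2\tau}+\sum_{j=1}^2\frac{2E[\Delta_j]+2}\tau\\
&\le\alpha-\frac{p_\alpha\tau_\alpha}\tau+\frac{6+12|z|}\tau=\alpha .
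\end{align*}

Suppose that $\tau<\tau_\alpha$. Rejection implies
\[
|S|+\Delta_1+\Delta_2>c_\alpha/2-|z|\tau_\alpha=2\tau_\alpha/\alpha.
\]
The left side has mean at most $\tau_\alpha+\frac12+6|z|\le2\tau_\alpha$. Markov's inequality gives $E_P[\phi_S]\le\alpha$.

\textbf{Step 2: regular alternatives.} Use the notation of Appendix~\ref{app:lemmas} with $P=P_Q$ and $v=u$, so that $S$ and $\tau$ are as in \eqref{eq:com}. Since $\nu_P=\theta u$, we have $n(T_n^2-\theta^2)=2\theta S+\|Z\|^2$, and Lemma~\ref{lem:blocks}d) gives
\[
|\sqrt n\hat s_n-\theta\tau|\le\sqrt3\,\theta\max_jB_j+\tfrac32\|Z\| .
\]
Acceptance therefore implies
\[
2\theta(S-z\tau)\le2\sqrt3\,|z|\theta\max_jB_j+\big(3|z|\|Z\|-\|Z\|^2\big)+c_\alpha .
\]
The term in parentheses is at most $9z^2/4$. Hence acceptance implies that $S-z\tau\le U_j$ for some $j$, where
\[
U_j=\sqrt3\,|z|B_j+\frac{c_\alpha+9z^2/4}{2\theta}
\]
depends only on block $j$. For every real $y$ and $l\in\{1,2\}$, Lemma~\ref{lem:blocks}a) gives
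\begin{align*}
E\big[e^{\lambda(S_l-y)};S_l\le y\big]&=\int_0^\infty\lambda e^{-\lambda r}\Pr(y-r\le S_l\le y)\,dr\\
&\le\min\Big\{1,\frac{1+2\lambda}{\lambda\tau}\Big\}\le\frac{2(1+\lambda)}{1+\lambda\tau}.
\end{align*}
Condition on block $j$, and apply this with $l=3-j$ and $y=z\tau+U_j-S_j$. By \eqref{eq:com} and Lemma~\ref{lem:blocks}c),
\begin{align*}
\beta_n(\phi_S,Q)&\le e^{-nD(Q)+z\lambda\tau}\,\frac{2(1+\lambda)}{1+\lambda\tau}\sum_{j=1}^2E[e^{\lambda U_j}]\\
&\le12(1+\lambda)\exp\Big(\frac32z^2\lambda^2+\frac{\lambda(c_\alpha+9z^2/4)}{2\theta}\Big)b_n(Q).
\end{align*}
This is the first bound in \eqref{eq:upper}. The second follows from Proposition~\ref{prop:converse}.

\textbf{Step 3: arbitrary alternatives.} Since $\hat s_n\le T_n/2$, acceptance implies $T_n^2\le\theta^2+|z|T_n/\sqrt n+c_\alpha/n$, and so $T_n\le\theta+(|z|+\sqrt{c_\alpha})/\sqrt n$. In that case,
\[
\sum_i\ip f{\psi(x_i)}\le\|f\|\big(n\theta+(|z|+\sqrt{c_\alpha})\sqrt n\big).
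\]
Markov's inequality for $\exp(-\sum_i\ip f{\psi(x_i)})$ under $Q$ proves part 3). \qed

\section{Proof of Theorem \ref{thm:price}}\label{app:price}
Here $c$ and $C$ denote positive constants that do not depend on $n$ or $\theta$. We take $M_0$ large, so that $\theta$ is small and $n$ is large.

For $Q\in\mathcal R_\lambda$, Theorem~\ref{thm:main}, part 2), bounds the ratio for $\phi_S$ by $e^{C/\theta}$. Part 3) with $f=\lambda u$, together with Proposition~\ref{prop:converse}, bounds it by $e^{C\sqrt n}$. This proves the upper bound. We prove the lower bound in four steps.

\textbf{Step 1: $\beta_n^*(Q)\le Cb_n(Q)$ on $\mathcal R_\lambda$.} The real-valued map $\tilde\psi=(1+\ip u\psi)/2$ satisfies \eqref{eq:psi}. With the radius $\tilde\theta=(1+\theta)/2$, it defines the null set $\{P:\ip u{\nu_P}\le\theta\}$, which contains $\cP_0$. For this null, $Q$ is regular with multiplier $2\lambda$, and $P_Q$, $D(Q)$ and $V(Q)$ are unchanged. Apply Theorem~\ref{thm:main} to $\tilde\psi$, and use $\tilde\theta\ge1/2$.

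\textbf{Step 2: two alternatives.} Let $e_1,e_2$ be orthonormal eigenvectors of the covariance operator, with eigenvalues $\sigma_1^2,\sigma_2^2>0$. Let $y_j=\ip{e_j}\psi$ and $u_t=e_1\cos t+e_2\sin t$. Define
\[
\frac{dP^{(t)}}{d\hat Q^0_m}=1+\theta\Big(\frac{y_1\cos t}{\sigma_1^2}+\frac{y_2\sin t}{\sigma_2^2}\Big),\qquad\frac{dQ^{(t)}}{dP^{(t)}}\propto e^{\lambda\ip{u_t}\psi}.
\]
The first density lies in $[1/2,3/2]$, so the covariance matrix of $(y_1,y_2)$ under $P^{(t)}$ has eigenvalues in $[c,C]$. Also $\nu_{P^{(t)}}=\theta u_t$, and the tilt strictly increases the mean of $\ip{u_t}\psi$. Thus $Q^{(t)}\in\mathcal R_\lambda$, with projection $P^{(t)}$.

Let $\delta=M/\sqrt n\le1$. Write $(P,Q,S,\tau)$ for the objects in \eqref{eq:com} at $t=0$, and $(P',Q',S',\tau')$ for those at $t=\delta$. Since $\theta\delta\le1/\sqrt n$ and $\|u_\delta-u_0\|\le\delta$,
\begin{equation}\label{eq:close}
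\Big|\log\frac{dP}{dP'}\Big|\le\frac C{\sqrt n},\qquad D(P\|P')\le\frac Cn,\qquad|\tau-\tau'|\le CM,\qquad\tau,\tau'\in[c\sqrt n,\sqrt n].
\end{equation}
With $W=\sum_iy_2(x_i)$, we have $S'=S\cos\delta+W\sin\delta-n\theta(1-\cos\delta)$.

\textbf{Step 3: an event on which the two optimal tests disagree.} For a constant $w>0$, let
\[
\mathcal E=\{z\tau-M<S\le z\tau,\ \ w\sqrt n<W\le(w+1)\sqrt n\}.
\]
We have $\tau\delta^2\le M$, $n\theta\delta^2\le M$ and $\sin\delta\ge\delta/2$. Hence on $\mathcal E$, $S'\ge z\tau'-CM+wM/2$. Fix $w$ so large that $S'\ge z\tau'+M$ on $\mathcal E$. Under $P$, both $S$ and $W$ are centered, and the bivariate Berry--Esseen bound gives $P^n(\mathcal E)\ge(cM-C)/\sqrt n$.

Write $L=\log(dP^n/dP'^n)=L_1+L_2$ as a sum over the two blocks. By \eqref{eq:close}, $E_P[L_j^2]\le C$. Conditioning on block $j$ and using Lemma~\ref{lem:blocks}a),
\[
P^n(\mathcal E,\ L>2\Gamma)\le\sum_{j=1}^2P^n(L_j>\Gamma)\,\frac{M+2}\tau\le\frac{CM}{\Gamma^2\sqrt n}.
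\]
For a large fixed $\Gamma$ and large $M_0$, the event $\mathcal E'=\mathcal E\cap\{L\le2\Gamma\}$ thus has $P^n(\mathcal E')\ge cM/\sqrt n$.

\textbf{Step 4: the false alarm constraint.} Let $0<\kappa\le\lambda$. Suppose that a test satisfies $\beta_n(\phi,Q)\le e^{\kappa M}b_n(Q)$ and $\beta_n(\phi,Q')\le e^{\kappa M}b_n(Q')$. By \eqref{eq:com},
\[
E_P[1-\phi;\ S>z\tau+\kappa M/\lambda]\le\frac1{\lambda\tau},\qquad E_{P'}[1-\phi;\ S'\ge z\tau'+M]\le\frac1{\lambda\tau'}.
\]
The second bound gives $E_P[1-\phi;\mathcal E']\le e^{2\Gamma}/(\lambda\tau')$. The events $\mathcal E'$ and $\{S>z\tau+\kappa M/\lambda\}$ are disjoint. By \eqref{eq:be}, the latter has probability at least $\alpha-C(1+\kappa M)/\sqrt n$ under $P$. Therefore
\[
E_P[\phi]\ge\alpha+\frac{cM-C\kappa M-C}{\sqrt n},
\]
where $c$ and $C$ do not depend on $\kappa$. For a small fixed $\kappa$ and large $M_0$, this exceeds $\alpha$. Every test of level $\alpha$ thus violates one of the two assumed bounds. By Step 1, its ratio at $Q$ or $Q'$ is at least $e^{\kappa M}/C\ge e^{\kappa M/2}$. \qed

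\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
Here $c$ and $C$ denote positive constants that do not depend on $n$ or on $Q\in\cP_1$. Write $f_*=\lambda_*u_*$ with $\|u_*\|=1$. The function $G_Q$ is concave and continuous, so it attains its maximum over the weakly compact ball $\{\|f\|\le2\lambda_*\}$. Fix a maximizer $f_Q$, and put $\epsilon(Q)=G_Q(f_Q)-D_*$. By Lemma~\ref{lem:dual},
\[
0\le\epsilon(Q)\le D(Q)-D_*.
\]
In particular $f_Q\ne0$, and we write $f_Q=\lambda_Qu_Q$ with $\|u_Q\|=1$.

\textbf{Step 1: stability of the maximizer.} We claim that
\begin{equation}\label{eq:stable}
\|u_Q-u_*\|+\|f_Q-f_*\|\le C\sqrt{\epsilon(Q)}\qquad\text{for all }Q\in\cP_1 .
\end{equation}
The left side is bounded, so we may assume that $\epsilon=\epsilon(Q)\le D_*/2$. Let $R=e^{2\lambda_*}$. For $\|f\|\le2\lambda_*$, we have $1/R\le dQ_f/dQ\le R$, so variances under $Q_f$ and $Q$ differ by at most a factor $R$. The second derivative of $f\mapsto\log E_Q[e^{-\ip f\psi}]$ in direction $h$ is $\sd_{Q_f}(h)^2$. Optimality of $f_Q$ gives $\ip{\nabla G_Q(f_Q)}{f_*-f_Q}\le0$. Expanding both terms of $G_Q$ around $f_Q$, we obtain
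\begin{align}
\epsilon\ge G_Q(f_Q)-G_Q(f_*)&\ge\theta\big(\|f_*\|-\ip{u_Q}{f_*}\big)+\frac{\sd_Q(f_Q-f_*)^2}{2R}\nonumber\\
&=\frac{\theta\lambda_*}2\|u_Q-u_*\|^2+\frac{\sd_Q(f_Q-f_*)^2}{2R}.\label{eq:breg}
\end{align}
Next, let $q(t)=G_Q(tu_*)$ for $t\in[0,2\lambda_*]$. Then $q(0)=0$, $q(\lambda_*)\ge D_*$ and $q(2\lambda_*)\le3D_*/2$. Hence
\[
D_*/2\le2q(\lambda_*)-q(0)-q(2\lambda_*)\le\lambda_*^2\sup|q''|\le\lambda_*^2R\,\sd_Q(u_*)^2,
\]
so $\sd_Q(u_*)\ge c$. Since $f_Q-f_*=(\lambda_Q-\lambda_*)u_*+\lambda_Q(u_Q-u_*)$, \eqref{eq:breg} gives
\[
c\,|\lambda_Q-\lambda_*|\le\sd_Q(f_Q-f_*)+\lambda_Q\sd_Q(u_Q-u_*)\le C\sqrt\epsilon .
\]
Together with \eqref{eq:breg}, this proves \eqref{eq:stable}.

\textbf{Step 2: proof of part 1).} By \eqref{eq:stable}, we can choose $\eta>0$ such that $\|f_Q-f_*\|\le\lambda_*/2$ on
\[
\cN=\{Q\in\cP_1:\epsilon(Q)\le\eta\}.
\]
For $Q\in\cN$, the maximizer $f_Q$ is interior. By Lemma~\ref{lem:dual}, $Q$ is regular with multiplier $\lambda_Q\in[\lambda_*/2,3\lambda_*/2]$, $D(Q)=D_*+\epsilon(Q)$, and $c\le V(Q)\le C$. Proposition~\ref{prop:converse} and Theorem~\ref{thm:main} give
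\[
c\,b_n(Q)\le\beta_n^*(Q)\le\beta_n(\phi_S,Q)\le Cb_n(Q),\qquad Q\in\cN.
\]
Fix $Q_1\in\cP_1$ with $D(Q_1)\le D_*+\eta/2$. Then $Q_1\in\cN$, and $b_n(Q_1)\ge e^{-n(D_*+\eta/2)-C\sqrt n}$. For $Q\in\cP_1\setminus\cN$, Theorem~\ref{thm:main}, part 3), with $f=f_Q$ gives
\[
\beta_n(\phi_S,Q)\le e^{-n(D_*+\eta)+C\sqrt n}\le Cb_n(Q_1).
\]
Therefore
\[
c\sup_{Q\in\cN}b_n(Q)\le\beta_n^*(\cP_1)\le\sup_{Q\in\cP_1}\beta_n(\phi_S,Q)\le C\sup_{Q\in\cN}b_n(Q).
\]
In particular,
\begin{equation}\label{eq:var}
-\log\beta_n^*(\cP_1)=nD_*+\inf_{Q\in\cN}\big\{n\epsilon(Q)-z\sqrt{nV(Q)}\big\}+\tfrac12\log n+\mathcal O(1).
\end{equation}
Since $\inf_{\cN}\epsilon=0$, part 1) follows.

\textbf{Step 3: proof of part 2).} For $Q\in\cN$, we have $\nu_{P_Q}=\theta u_Q$ and $V(Q)=\sd_{P_Q}(f_Q)^2$. By \eqref{eq:stable},
\[
\|\nu_{P_Q}-\theta u_*\|\le C\sqrt{\epsilon(Q)},\qquad\big|V(Q)-E_{P_Q}[f_*^2]+(E_{P_Q}[f_*])^2\big|\le C\sqrt{\epsilon(Q)}.
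\]
Take $g\in\cH$ and $a\in\R$, and let $\delta=\sup_x|f_*^2-g-a|$. Apply $|E_P[h]-E_{P'}[h]|\le\|h\|\|\nu_P-\nu_{P'}\|$ with $h=f_*$ and $h=g$. For $Q,Q'\in\cN$, this gives
\[
|V(Q)-V(Q')|\le C(1+\|g\|)\big(\sqrt{\epsilon(Q)}+\sqrt{\epsilon(Q')}\big)+2\delta,
\]
with $C$ independent of $g$ and $a$. If $\rho_n=o(\sqrt n)$, then $\delta$ can be made arbitrarily small. Hence $V(Q)$ has a limit $V_*\ge c$ as $\epsilon(Q)\to0$, and
\[
\big|\sqrt{V(Q)}-\sqrt{V_*}\big|\le C\big((1+\|g\|)\sqrt{\epsilon(Q)}+\delta\big).
\]
Completing the square in $\sqrt{n\epsilon(Q)}$ yields
\[
n\epsilon(Q)-z\sqrt{nV(Q)}\ge-z\sqrt{nV_*}-C\big(1+\|g\|^2+\sqrt n\,\delta\big).
\]
Optimizing over $g$ and $a$, the infimum in \eqref{eq:var} is at least $-z\sqrt{nV_*}-C(1+\rho_n)$. Letting $\epsilon(Q)\to0$ shows that it is at most $-z\sqrt{nV_*}$. This proves \eqref{eq:expansion}. If $D(Q_*)=D_*$, then $\epsilon(Q_*)=0$, so $Q_*\in\cN$ and $V(Q_*)=V_*$. \qed

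\section{Proof of Corollary \ref{cor:kernels}}\label{app:kernels}
For part 3), $\cH+\R$ is dense in the continuous functions on $\cX$. Otherwise, the Hahn--Banach and Riesz theorems would give a nonzero signed measure with zero total mass and zero embedding, which is impossible for a characteristic kernel. Since $f_*^2$ is continuous, $\rho_n=o(\sqrt n)$.

For part 1), the same argument shows that $\cH+\R$ contains every function on a finite alphabet. For a Mat\'ern kernel, $\cH$ consists of the restrictions to $\cX$ of a Sobolev space $H^s(\R^d)$ with $s>d/2$ \cite[Chapter 10]{wendland}; the Laplacian kernel corresponds to $s=(d+1)/2$. Such a space is closed under multiplication. In both cases $f_*^2\in\cH+\R$, so $\rho_n=\mathcal O(1)$.

For part 2), let $k(x,y)=\frac12e^{-|x-y|^2/(2\sigma^2)}$. The norm of its space on $\R^d$ is given by
\[
\|g\|^2=C\int|\hat g(\omega)|^2e^{\sigma^2|\omega|^2/2}d\omega,
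\]
where $\hat g$ is the Fourier transform, and restriction to $\cX$ does not increase it \cite[Chapter 10]{wendland}. By \eqref{eq:stable}, $f_*$ is a limit in $\cH$, and hence uniformly on $\cX$, of functions $h=(\lambda_*/\theta)\nu_{P_Q}$. Choose such an $h$ with $\sup_\cX|h^2-f_*^2|\le n^{-1/2}$.

This $h$ is the convolution of the kernel with a signed measure of total variation norm at most $2\lambda_*/\theta$. Therefore $|\hat h(\omega)|\le Ce^{-\sigma^2|\omega|^2/2}$, and by convolution $|\widehat{h^2}(\omega)|\le Ce^{-\sigma^2|\omega|^2/4}$, with $C$ independent of $n$. Define $g$ by $\hat g=\widehat{h^2}\,\mathbb I_{\{|\omega|\le r\}}$. Then
\[
\|g\|^2\le Cr^d,\qquad\sup|h^2-g|\le Ce^{-\sigma^2r^2/8}.
\]
Taking $r^2=4\sigma^{-2}\log n$ gives $\rho_n=\mathcal O((\log n)^{d/2})$. \qed

\begin{thebibliography}{99}
\bibitem{huber} P. J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
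\bibitem{gul} G. G\"ul, ``From asymptotic to finite-sample minimax robust hypothesis testing,'' arXiv:2602.19803, 2026.
\bibitem{sunzou} Z. Sun and S. Zou, ``Kernel robust hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023; arXiv:2203.12777.
\bibitem{zhu} S. Zhu, B. Chen, Z. Chen, and P. Yang, ``Asymptotically optimal one- and two-sample testing with kernels,'' arXiv:1908.10037, 2019.
\bibitem{strassen} V. Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Inf. Theory}, 1962.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{lungu} V. Lungu and I. Kontoyiannis, ``Finite-sample expansions for the optimal error probability in asymmetric binary hypothesis testing,'' arXiv:2404.09605, 2024.
\bibitem{mosonyi} M. Mosonyi, Z. Szil\'agyi, and M. Weiner, ``On the error exponents of binary state discrimination with composite hypotheses,'' arXiv:2011.04645, 2020.
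\bibitem{vera} E. Vera-Sig\"uenza and A. R. Esposito, ``Finite sample bounds for composite hypothesis testing,'' arXiv:2608.28068, 2026.
\bibitem{huang} Y.-W. Huang and P. Moulin, ``Strong large deviations for composite hypothesis testing,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{tomamichel} M. Tomamichel and M. Hayashi, ``Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions,'' arXiv:1511.04874, 2015.
\bibitem{kallenberg} W. C. M. Kallenberg, \emph{Asymptotic Optimality of Likelihood Ratio Tests in Exponential Families}, Mathematical Centre Tracts 77, 1978.
\bibitem{harsha} K. V. Harsha, J. Ravi, and T. Koch, ``On the second-order asymptotics of the Hoeffding test and other divergence tests,'' arXiv:2403.03537, 2024.
\bibitem{watanabe} S. Watanabe, ``Second-order optimal test in composite hypothesis testing,'' in \emph{Proc. ISITA}, 2018.
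\bibitem{gretton} A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola, ``A kernel two-sample test,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012.
\bibitem{sutherland} D. J. Sutherland \emph{et al.}, ``Generative models and model criticism via optimized maximum mean discrepancy,'' in \emph{Proc. ICLR}, 2017.
\bibitem{liu} X. Liu and F.-X. Briol, ``On the robustness of kernel goodness-of-fit tests,'' arXiv:2408.05854, 2024.
\bibitem{csiszar} I. Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol. 3, 1975.
\bibitem{maurer} A. Maurer and M. Pontil, ``Empirical Bernstein bounds and sample variance penalization,'' in \emph{Proc. COLT}, 2009.
\bibitem{chenshao} L. H. Y. Chen and Q.-M. Shao, ``Normal approximation for nonlinear statistics using a concentration inequality approach,'' \emph{Bernoulli}, vol. 13, 2007.
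\bibitem{shevtsova} I. Shevtsova, ``On the absolute constants in the Berry--Esseen type inequalities for identically distributed summands,'' arXiv:1111.6554, 2011.
\bibitem{bentkus} V. Bentkus, ``On the dependence of the Berry--Esseen bound on dimension,'' \emph{J. Statist. Plann. Inference}, vol. 113, 2003.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{wendland} H. Wendland, \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\end{thebibliography}
\end{document}
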